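# Rare Categories and the Sharp Minimax Threshold for Exact Recovery of Balanced Latent Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a latent class model with $n$ subjects, a fixed number $K$ of classes of nearly equal size, and $J\gg\log n$ conditionally independent items with $m=o(n)$ categories each. The response probabilities are arbitrary. We find, up to a factor $1+o(1)$, the Hellinger separation at which exact recovery becomes possible in the minimax sense. The threshold is given by a variational problem over Poisson mixtures and is attained in polynomial time. With $D=J(m-1)$, it is asymptotic to $\log n$ when $D\ll n\log n$, and to $(4/(27e^2))^{1/4}(KD/n)^{3/4}(\log n)^{1/4}$ when $D\gg n\log n$.

## 1 Introduction

This paper asks how well separated latent classes must be for every label to be recoverable, when nothing is assumed about the response probabilities. We work with the Latent Class Model (LCM; Goodman, 1974) under local independence. There are $n$ subjects, $J$ items with $m\ge2$ categories each, and a fixed number $K\ge2$ of classes. Subject $i$ has label $z_i\in[K]$, and class $C_k$ has size $n_k$.

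A *cell* $c$ is a pair (item, category). Let $R_{ic}=1$ if subject $i$ selects cell $c$, and $R_{ic}=0$ otherwise. Responses are independent across subjects and items, with
$$\mathbb P(R_{ic}=1)=\theta_{c,z_i}.\tag{1}$$
*Exact recovery* means finding $\mathbf z$ up to a permutation of $[K]$. We measure separation by the summed squared Hellinger distance
$$H_{kl}=\tfrac12\sum_c\big(\sqrt{\theta_{ck}}-\sqrt{\theta_{cl}}\big)^2 .\tag{2}$$
If $\Theta=(\theta_{ck})$ is known, likelihood ratio tests recover $\mathbf z$ once $\min H_{kl}\ge(1+\varepsilon)\log n$. The cost of not knowing $\Theta$ differs between two kinds of items.

1. **Regular items.** All response probabilities are bounded away from zero, so each can be estimated with small relative error.
2. **Items with rare categories.** Some probabilities are of order $1/n$ or smaller, as with rare genetic variants. A cell selected by two subjects may then be private to one class or common to all.

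Our starting point is the manuscript *Covariance Projected Spectral Method*, cited as CPSM. It proves exact recovery for several spectral methods applied to $\mathbf R$, under lower bounds on the separation of the class means and on the $K$-th singular value of $\mathbb E\mathbf R$. It gives no impossibility result. Huang and Gu (2025) prove minimax lower bounds for covariance projection in Gaussian mixtures.

The closest result for LCMs is by Lyu and Gu (2025). They attain the known-$\Theta$ error exponent for regular binary items, under additional signal conditions. Dreveton et al. (2024) prove the known-parameter lower bound for general mixtures. Sharp thresholds that include the cost of unknown parameters are available for isotropic Gaussian mixtures (Ndaoud, 2022; Chen and Yang, 2021).

In distribution testing, it is well known that cells of probability about $1/n$ can mask lighter ones (Batu et al., 2013; Valiant, 2011). Gerber and Polyanskiy (2022) quantify this up to constants for classification with labelled training samples, and their trade-off suggests the power $3/4$. Our subject is the exact location of the threshold, without labels.

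## 2 Contributions

Throughout, $K$ is fixed and items are locally independent.

1. **Sharp Minimax Threshold.** For nearly equal class sizes, $m=o(n)$ and $J\gg\log n$, we locate the exact recovery threshold up to a factor $1+o(1)$. There is no upper limit on $J$. Below the threshold, the worst-case success probability of every estimator tends to zero.

2. **A Polynomial-Time Method That Attains It.** A frequency-weighted spectral step separates distant classes, and a score based on cell counts resolves the others. When $J(m-1)\gg n\log n$, this score uses only cells that a subject shares with exactly one reference subject.

3. **Exact Recovery Without Singular Value Conditions.** For classes of comparable size and any $J$ and $m$, the spectral step alone succeeds under a pairwise separation condition.

4. **Polytomous LCMs with Many Categories.** For nearly equal class sizes and arbitrary $m$, we find the order of the threshold whenever that order is $o(J)$. Its dependence on $m$ changes at $m\asymp n$.

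## 3 Clustering Methods

### 3.1 Notations

We write
$$L=\log n,\quad r=\frac nK,\quad D=J(m-1),\quad M=\frac{J\min(m-1,n)}{n},\quad \tau=\sqrt{ML}+L.\tag{3}$$
Limits are taken as $n\to\infty$, and $f\ll g$ means $f=o(g)$. Constants in $\lesssim$ and $\asymp$ may depend on quantities held fixed. Those in $O(\eta)$ do not depend on $\eta$. We set $0/0=0$ and $\|\mathbf W\|_{\infty\to1}=\max x^\top\mathbf Wy$, the maximum being over sign vectors.

### 3.2 Algorithms

Both algorithms use a small fixed $\eta$ with $1/\eta\in\mathbb N$, and a constant $\pi_0>0$ with $\min_kn_k\ge\pi_0n$.

**Algorithm 1: Frequency-Weighted Spectral Splitting**

**Input:** $\mathbf R$, $\pi_0$, $\eta$, a constant $C_0$. **Output:** a partition of $[n]$ into groups.

Independently declare each item a *pilot* item with probability $\eta$, and a *main* item otherwise. Start from $S=[n]$.

1. Let $N_c=\sum_{i\in S}R_{ic}$. For $i,i'\in S$, let $P^{(0)}_{ii'}=\sum_cR_{ic}R_{i'c}/N_c$, summed over pilot cells. Define $\mathbf P^{(1)}$ in the same way from main cells.
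2. Let $o_i$ be the off-diagonal row sums of $\mathbf P^{(0)}$. Replace its $i$-th diagonal entry by $\big(2o_i-\sum_ao_a/(|S|-1)\big)/(|S|-2)$. Center the rows and columns, and call the result $\boldsymbol\Gamma$.
3. Let $\mathcal C=\{\mathbf X\succeq0:\max_iX_{ii}\le1\}$ and $\hat\rho=2(\pi_0n)^{-2}\max_{\mathcal C}\langle\boldsymbol\Gamma,\mathbf X\rangle$. Let $\widehat{\boldsymbol\Gamma}$ be the Frobenius projection of $\boldsymbol\Gamma$ onto $\hat\rho\,\mathcal C$. Let $y$ be the sign vector of its top eigenvector.
4. Fix $i_0\in S$ and set $F_{i_0}=0$. For $i\ne i_0$, restrict $y$ to $S\setminus\{i,i_0\}$, center it and halve it to get $y^{(i)}$. Put $F_i=\sum_ay^{(i)}_a(P^{(1)}_{ia}-P^{(1)}_{i_0a})$.
5. Sort the $F_i$. If the largest gap exceeds $C_0\tau$, cut $S$ there and recurse on both parts. Otherwise output $S$.

**Algorithm 2: Count-Based Refinement**

**Input:** a group $S$, its matrix $\widehat{\boldsymbol\Gamma}$, a bounded score function $g$. **Output:** labels on $S$.

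1. Put $r_0=\tau n^{-1/2}L^{-1/8}$. While some row of $\widehat{\boldsymbol\Gamma}$ has at least $\pi_0n/2$ unassigned rows within distance $2r_0$, form a cluster $\widehat C_k$ from the unassigned rows within $4r_0$ of it.
2. Divide $S$ into $1/\eta$ folds, splitting each cluster evenly.
3. For each fold and each pair $k<l$, choose three disjoint sets outside the fold. The sets $\mathcal X\subset\widehat C_k$ and $\mathcal Y\subset\widehat C_l$ have size $r'=\lfloor(1-3\eta)r\rfloor$. The set $\mathcal W$ has $\lfloor\eta r\rfloor$ members of each of the two clusters. Let $X_c,Y_c,W_c$ be their counts in main cell $c$, and put $g_c=g(X_c,Y_c,W_c)$.
4. Within the fold, let $\hat u$ be the median of $\sum_cR_{ic}(1-e^{-g_c})$ over $i\in\widehat C_k$. Let $\hat v$ be the median of $\sum_cR_{ic}(1-e^{g_c})$ over $i\in\widehat C_l$.
5. A subject $i$ of the fold prefers $k$ to $l$ if $\sum_cR_{ic}g_c>(\hat u-\hat v)/2$, and $l$ to $k$ otherwise. Give it the label that it prefers to all others, or any label if there is none.

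Apart from counting and eigenvector computations, the algorithms solve only convex programs in matrices of order at most $n$.

Several ingredients are borrowed. The weights $1/N_c$ are those of multiple correspondence analysis. Step 2 of Algorithm 1 is a form of U-centering (Székely and Rizzo, 2014), and the use of Grothendieck's inequality follows Guédon and Vershynin (2016). Florescu and Perkins (2016) use columns with exactly two ones to reduce a bipartite block model to a graph.

## 4 Exact Recovery Guarantees for Spectral Splitting

Define
$$d_{kl}=\sum_c\frac{(\theta_{ck}-\theta_{cl})^2}{\theta_{ck}+\theta_{cl}+1/n}.\tag{4}$$

**Theorem 1.** *There are constants $C_0,C$, depending only on $K,\pi_0,\eta$, with the following property. For any $J$ and $m$, if $\min_kn_k\ge\pi_0n$ and $\min_{k\ne l}d_{kl}\ge C\tau$, then Algorithm 1 outputs the true classes with probability $1-o(1)$, uniformly in the parameters.*

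The proof is in Appendix A.

**Remark.** *Let $\Delta$ be the smallest Euclidean distance between columns of $\Theta$. Since $d_{kl}\ge\Delta^2/3$, it suffices that $\Delta^2\ge3C(\log n+\sqrt{M\log n})$. Corollary 1 of CPSM requires $\Delta^2\gtrsim\bar\sigma^2(\log n+Jm/n)$, where $\bar\sigma$ bounds the sub-Gaussian norm of the noise, together with a singular value condition. Giraud and Verzelen (2018) obtain Euclidean conditions of square-root type for sub-Gaussian mixtures. The quantity (4) also adapts to the frequency of each cell.*

## 5 The Sharp Threshold

Let $G$ be a probability measure on $[0,\infty)^2$ with finite mean. It describes the expected counts $(a,b)$ of a cell in two classes. Put
$$A_{xy}=\int a\,\frac{e^{-a-b}a^xb^y}{x!\,y!}\,dG,\qquad B_{xy}=\int b\,\frac{e^{-a-b}a^xb^y}{x!\,y!}\,dG .$$
Up to scale, these are the rates at which a new subject of either class selects cells with observed counts $(x,y)$, as in Robbins (1956). Define
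$$h(G)=\tfrac12\int(\sqrt a-\sqrt b)^2dG,\qquad I(G)=\tfrac12\sum_{x,y\ge0}\big(\sqrt{A_{xy}}-\sqrt{B_{xy}}\big)^2,$$
$$\Psi(t)=\sup\{h(G):I(G)\le t\}.\tag{5}$$
Thus $h$ is the true separation, and $I$ is the part of it that the counts reveal.

Let $\mathcal P(H)$ be the set of all $(\mathbf z,\Theta)$ with $\max_k|n_k-n/K|\le n^{2/3}$ and $\min_{k\ne l}H_{kl}\ge H$.

**Theorem 2.** *Assume $m=o(n)$, $J\gg\log n$, and $t_n:=n\log n/(KD)\to t\in[0,\infty]$. Let*
$$H^*=\frac{KD}{n}\,\Psi\Big(\frac{n\log n}{KD}\Big).\tag{6}$$
*For every fixed $\varepsilon\in(0,1)$ the following hold.*

1. *For every estimator, the infimum over $\mathcal P((1-\varepsilon)H^*)$ of the probability of exact recovery tends to $0$.*
2. *With $\pi_0=1/(2K)$, small $\eta$ and a suitable score $g$, Algorithms 1 and 2 achieve exact recovery with probability $1-o(1)$, uniformly over $\mathcal P((1+\varepsilon)H^*)$.*
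3. *$\Psi(s)\sim s$ as $s\to\infty$, and $\Psi(s)\sim(4s/(27e^2))^{1/4}$ as $s\to0$. Hence*
$$H^*\sim\begin{cases}\log n,&D\ll n\log n,\\[1mm] \big(\tfrac{4}{27e^2}\big)^{1/4}\big(\tfrac{KD}{n}\big)^{3/4}(\log n)^{1/4},&D\gg n\log n.\end{cases}\tag{7}$$

The proof is in Appendix B. The score is explicit for $t\in\{0,\infty\}$. For other $t$ it uses a finite table that depends only on $t$ and $\varepsilon$. By passing to subsequences, (6) is the minimax threshold even when $t_n$ does not converge.

**Remark.** *Lemma 4 gives $H^*\ge\frac12\big(1+\sqrt{1+KD/(n\log n)}\big)\log n$. The right side is the Gaussian threshold of Chen and Yang (2021) in dimension $D$, written in terms of $\Delta^2/(8\sigma^2)$. So the known-$\Theta$ threshold $\log n$ is attainable if and only if $D=o(n\log n)$. For $D\gg n\log n$, categorical data need an unboundedly larger separation than Gaussian data. Rare cells are the cause: for regular binary items $d_{kl}\asymp H_{kl}$, and Theorem 1 gives the Gaussian order.*

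**Remark.** *For $D\gg n\log n$, an asymptotically least favorable model is explicit. One third of the $D$ free cells are private to class 1 and very rare, and one third are private to class 2. The last third have probability $K/n$ in both classes. For intermediate $t$ we have no closed form for $\Psi(t)$.*

## 6 Polytomous LCMs with Many Categories

Put
$$H^\sharp=\log n+(D/n)^{1/2}(M\log n)^{1/4}.\tag{8}$$

**Theorem 3.** *Let $m$ be arbitrary and assume $H^\sharp=o(J)$. There are $c,C>0$, depending only on $K$, such that the worst-case success probability of every estimator on $\mathcal P(cH^\sharp)$ tends to $0$, while that of Algorithm 1 on $\mathcal P(CH^\sharp)$ tends to $1$.*

The proof is in Appendix C. The second term of (8) grows as $m^{3/4}$ up to $m\asymp n$ and as $m^{1/2}$ afterwards, because an item can hold only $O(n)$ cells of probability $K/n$.

# Appendices

We argue along an arbitrary sequence of parameters, which gives uniformity. The lemmas are in Appendix D.

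## A Proof of Theorem 1

Let $S$ be a fixed union of classes. There are fewer than $2^K$ such sets. The events below therefore hold for all of them at once, and apply to the sets that the algorithm visits.

Let $\theta_c^+$ and $\theta_c^-$ be the largest and smallest $\theta_{ck}$ among the classes in $S$. Put
$$e_c=\frac{(\theta_c^+-\theta_c^-)^2}{\theta_c^++1/n},\qquad\Lambda=\sum_ce_c,\qquad\tilde d_{kl}=\sum_c\frac{(\theta_{ck}-\theta_{cl})^2}{\theta_c^++1/n}.$$
The function $x\mapsto(x-\theta_c^-)/(x+1/n)$ is increasing. So for classes $k,l$ in $S$,
$$\frac{|\theta_{ck}-\theta_{cl}|}{\theta_{ck}+\theta_{cl}+1/n}\le\frac{\theta_c^+-\theta_c^-}{\theta_c^++1/n}.\tag{9}$$
Together with Cauchy–Schwarz and the definitions, this gives
$$d_{kl}\le\Lambda,\qquad d_{kl}^2\le\Lambda\tilde d_{kl},\qquad\tilde d_{kl}\le\Lambda\le\sum_{k<l}\tilde d_{kl}.\tag{10}$$

**The mean.** For $x\in(0,1)$ let
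$$\phi_k(c,x)=\Big(x\prod_{i\in S}\big(1-\theta_{c,z_i}(1-x)\big)\Big)^{1/2}\frac{\theta_{ck}}{1-\theta_{ck}(1-x)}.$$
Inner products sum over $c$ and integrate over $x$. Since $1/(N+2)=\int_0^1x^{N+1}dx$, for $i\neq i'$ we have
$$\mathbb E\sum_cR_{ic}R_{i'c}/N_c=\langle\phi_{z_i},\phi_{z_{i'}}\rangle .$$
Likewise $\|\phi_k-\phi_l\|^2=\sum_c(\theta_{ck}-\theta_{cl})^2\,\mathbb E(N_c'+2)^{-1}$, where $N'_c$ omits two members of each of $C_k$ and $C_l$. Jensen's inequality and $\mathbb Ex^{N'}\le e^{-(1-x)\mathbb EN'}$ show that this expectation is of order $(1+n\theta_c^+)^{-1}$. Hence
$$n\|\phi_k-\phi_l\|^2\asymp\tilde d_{kl}.\tag{11}$$

Each item contributes $O(1)$ to (11) and to $H_{kl}$. By Chebyshev's inequality, with probability $1-o(1)$ each such total $Q$ is divided between pilot and main items in proportion $\eta:(1-\eta)$, up to $o(Q+L)$. We condition on such a division.

**The pilot estimate.** Let $\psi_k=\phi_k-|S|^{-1}\sum_{i\in S}\phi_{z_i}$. Let $\Gamma^*_{ii'}=\langle\psi_{z_i},\psi_{z_{i'}}\rangle$, computed on pilot cells, and put $\rho=\max_i\Gamma^*_{ii}$.

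Step 2 is a linear map that annihilates every matrix with off-diagonal entries of the form $a_i+a_{i'}$. It is bounded for $\|\cdot\|_{\infty\to1}$, because $\sum_i|W_{ii}|$ and $\|\mathbf W\mathbf 1\|_1$ are at most $\|\mathbf W\|_{\infty\to1}$. It changes $\boldsymbol\Gamma^*$ by $O(n\rho)=O(\Lambda)$ in this norm. By Lemma 3,
$$\|\boldsymbol\Gamma-\boldsymbol\Gamma^*\|_{\infty\to1}\lesssim n\sqrt{M+\Lambda}+n+\Lambda\lesssim n(\Lambda+\tau)/\sqrt L .$$

Grothendieck's inequality states that $|\langle\mathbf W,\mathbf X\rangle|\le2\|\mathbf W\|_{\infty\to1}$ for $\mathbf X\in\mathcal C$. Suppose that $\Lambda\gtrsim\tau$. Then $\rho\asymp\Lambda/n$ and $\pi_0^2n^2\rho\le\max_{\mathcal C}\langle\boldsymbol\Gamma^*,\mathbf X\rangle\le n^2\rho$. It follows that $\rho\le\hat\rho\lesssim\rho$, so $\boldsymbol\Gamma^*\in\hat\rho\,\mathcal C$. The projection property gives
$$\|\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma^*\|_F^2\le\langle\boldsymbol\Gamma-\boldsymbol\Gamma^*,\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma^*\rangle\le4\hat\rho\,\|\boldsymbol\Gamma-\boldsymbol\Gamma^*\|_{\infty\to1}\lesssim\frac{(\Lambda+\tau)^2}{\sqrt L}.\tag{12}$$
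This also holds when $S$ is a single class, since then $\boldsymbol\Gamma^*=0$ and $\hat\rho\lesssim\tau/n$.

Let $\Lambda\ge\tau$, and let $(\lambda_1,w)$ be the top eigenpair of $\widehat{\boldsymbol\Gamma}$, with $\|w\|_2=1$. By (12), $\lambda_1\ge(\pi_0-o(1))n\rho$. Also $\lambda_1\|w\|_\infty^2\le\hat\rho$. Thus
$$y^\top\widehat{\boldsymbol\Gamma}y\ge\lambda_1\|w\|_1^2\ge\lambda_1/\|w\|_\infty^2\ge\lambda_1^2/\hat\rho\gtrsim n\Lambda,$$
and (12) yields $y^\top\boldsymbol\Gamma^*y\gtrsim n\Lambda$.

**The split.** Condition on the pilot data, and compute inner products on main cells. Put $\bar\psi=\sum_iy_i\psi_{z_i}$ and $\mu_k=\frac12\langle\psi_k-\psi_{z_{i_0}},\bar\psi\rangle$. Then $\mathbb EF_i=\mu_{z_i}+O(\Lambda/n)$.

The variable $F_i$ is a sum over items of independent terms bounded by $2$. By Lemma 2, its variance is $O(M+\Lambda)$. Bernstein's inequality gives, with probability $1-o(1)$,
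$$\max_i|F_i-\mu_{z_i}|\le\delta:=C\big(\sqrt{(M+\Lambda)L}+L+\Lambda/n\big).$$
A gap larger than $2\delta$ cannot cut a class.

If $\Lambda\ge\tau$, the main Gram matrix of the $\psi_{z_i}$ equals $\frac{1-\eta}\eta\boldsymbol\Gamma^*$ up to $o(\Lambda/n)$ in each entry. So $\sum_iy_i\langle\psi_{z_i},\bar\psi\rangle=\|\bar\psi\|^2\gtrsim n\Lambda$, and the $\mu_k$ have range at least $c\Lambda$.

Choose $C_1\ge1$ so that $\delta\le c\Lambda/(8K)$ whenever $\Lambda\ge C_1\tau$ and $n$ is large. In that case the largest gap is at least $c\Lambda/(2K)>2\delta$. Then choose $C_0$ so that $2\delta<C_0\tau$ whenever $\Lambda\le C_1\tau$. With these choices no accepted cut divides a class, and
$$\text{every output group is a union of classes with }\Lambda\lesssim\tau.\tag{13}$$
Statement (13) uses no separation assumption. Since $d_{kl}\le\Lambda$, it proves Theorem 1. ∎

## B Proof of Theorem 2

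Put $\nu=(12t_n/e^2)^{1/4}$. We first prove parts 1 and 2 with $H^*$ replaced by
$$H^\circ=H^*\ \text{ if }t>0,\qquad H^\circ=\frac{\nu D}{3r}\ \text{ if }t=0 .$$
Section B.3 then shows that $H^\circ\sim H^*$. In all cases $H^\circ\asymp H^\sharp=o(J)$, by Lemma 4 and direct calculation.

### B.1 The lower bound

We may assume that $r$ is an integer. Otherwise round it up and shrink class 3. When $K=2$, add instead one subject, whose label is determined by the others.

Split $2r$ subjects uniformly at random into classes 1 and 2 of size $r$, and fix the remaining labels. On every item, class $k\ge3$ selects category 1 with probability $k/K$, and category $m$ otherwise. Classes 1 and 2 will select category 1 with probability $o(1)$. Hence every $H_{kl}$ other than $H_{12}$ is of order $J$. It suffices to find a prior under which $H_{12}\ge(1-\varepsilon)H^\circ$ with probability $1-o(1)$ and the Bayes rule succeeds with probability $o(1)$.

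**Case $t=\infty$.** Let $J'=\lfloor J/2\rfloor$ and $p=(1-\varepsilon/2)L/J'$. On $J'$ items, class 1 selects category 1 with probability $p$. On $J'$ other items, class 2 does so. All remaining responses equal $m$. Then $H_{12}\ge J'p$, while $H^\circ\sim L$.

A subject answers $m$ throughout with probability $n^{-1+\varepsilon/2+o(1)}$. So both classes contain a diverging number of such subjects. The posterior is invariant under permuting them, and the Bayes success probability tends to zero.

**A general prior.** For $t<\infty$, take a measure $G$ that is symmetric under $(a,b)\mapsto(b,a)$. Draw $D$ independent pairs $(a,b)\sim G$. Each pair generates a column of $2r$ independent bits, with mean $a/r$ in class 1 and $b/r$ in class 2. Give $m-1$ columns to each item. The response is the position of the first one among these columns, or $m$ if there is none. Given the pairs, this is an LCM.

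We reveal the bits, which can only help. We also enlarge the number of columns to a Poisson variable with mean $D'=D+D^{2/3}$, which exceeds $D$ with probability $1-o(1)$. A given set with $x$ members in class 1 and $y$ in class 2 is the support of a column with probability
$$f(x,y)=\int(a/r)^x(1-a/r)^{r-x}(b/r)^y(1-b/r)^{r-y}\,dG .$$
For $0\le x,y<r$ put
$$\ell_{xy}=\log\frac{f(x+1,y)}{f(x,y+1)},\qquad E_{xy}=\frac{D'r^{x+y}}{2\,x!\,y!}\Big(\sqrt{f(x+1,y)}-\sqrt{f(x,y+1)}\Big)^2 .$$
By Lemma 6, the Bayes rule succeeds with probability $o(1)$ if, for some fixed $\gamma\in(0,1)$,
$$\max|\ell_{xy}|=O(1),\qquad\sum E_{xy}=(\gamma+o(1))L,\qquad\sum(x+y)^2E_{xy}=O(L).\tag{14}$$

**Case $0<t<\infty$.** By continuity of $\Psi$, choose $G$ with $I(G)<t$ and $h(G)>(1-\varepsilon/2)\Psi(t)$. Since $I$ is convex, we may symmetrize $G$.

We may also clip both coordinates to $[q,1/q]$ for a small $q>0$. Indeed, as $q\to0$, $h$ converges by dominated convergence. The arrays $A$ and $B$ converge in $\ell^1$ by Scheffé's lemma, so $I$ converges too. Moreover $I(G)>0$, because $A_{10}-B_{10}-A_{01}+B_{01}=\int(a-b)^2e^{-a-b}dG>0$.

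The $\ell_{xy}$ are now bounded. Also $r^{x+y+1}f(x+1,y)/(x!y!)\to A_{xy}$, dominated by $q^{-x-y-1}/(x!y!)$. So (14) holds with $\gamma=I(G)/t$.

The first $m-1$ cells of each item have probabilities $(1+O(m/r))a/r$ and $(1+O(m/r))b/r$. By the law of large numbers, $H_{12}\ge(h(G)-o(1))D/r$.

**Case $t=0$.** With Appendix C in mind, we allow any $m$, assuming only $M\gg L$ and $H^\sharp=o(J)$. Let $w=\min(1/3,r/m)$, so that $wD/r\asymp M$. Fix $\gamma\in(0,1)$ and define $G$ and $\nu_0$ by
$$G=w\,\delta_{(1,1)}+\frac{1-w}2\big(\delta_{(\nu_0,0)}+\delta_{(0,\nu_0)}\big),\qquad\frac Dr\cdot\frac{e^2(1-w)^2\nu_0^4}{16w}=\gamma L.\tag{15}$$
Then $\nu_0^2/w\asymp\sqrt{L/M}\to0$. For $s=x+y\ge1$,
$$f(x,y)=wr^{-s}(1-1/r)^{2r-s}\big(1+\rho_s\mathbf 1\{xy=0\}\big),\qquad\rho_s=\frac{1-w}{2w}\cdot\frac{\nu_0^s(1-\nu_0/r)^{r-s}}{(1-1/r)^{2r-s}} .$$
Thus $\ell_{xy}=0$ unless exactly one of $x,y$ vanishes, and $\ell_{x0}=-\ell_{0x}=\log(1+\rho_{x+1})=o(1)$ for $x\geq1$. We obtain
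$$E_{10}+E_{01}\sim\frac{wD}{e^2r}\cdot\frac{\rho_2^2}4\sim\gamma L,\qquad E_{x0}=E_{0x}\lesssim\nu_0^{2x-2}L\quad(x\ge2).$$
This proves (14).

A private cell contributes half of its probability to $H_{12}$. The columns are independent, so the private cells contribute in expectation at least
$$\frac{(1-w)\nu_0D}{2r}\Big(1-\frac{w+\nu_0}r\Big)^m=\Big(\frac{w(1-w)^2\gamma LD^3}{e^2r^3}\Big)^{1/4}\Big(1-\frac{w+\nu_0}r\Big)^m.\tag{16}$$
Items contribute independent amounts in $[0,1]$, so this contribution concentrates around its mean. The first factor in (16) is of order $H^\sharp=o(J)$, which gives $m\nu_0/r\to0$. Hence the last factor is at least $e^{-1}-o(1)$.

If $m=o(n)$, then $w=1/3$ and the last factor tends to 1. In that case (16) is asymptotic to $\gamma^{1/4}H^\circ$. Taking $\gamma$ close to 1 proves part 1.

### B.2 The upper bound

By (13), it suffices to treat each fixed union of classes $S$ with $\Lambda\lesssim\tau$. Lemma 1 gives $d_{kl}\gtrsim\tau$. By (10) and (11), $n\|\psi_k-\psi_l\|^2\gtrsim\tau$ on pilot cells.

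Consider the columns of $\boldsymbol\Gamma^*$ indexed by $C_k\cup C_l$. They show that its rows for classes $k$ and $l$ are at squared distance at least $\pi_0n\|\psi_k-\psi_l\|^4/2\gg r_0^2$.

Call a row of $\widehat{\boldsymbol\Gamma}$ *good* if it is within $r_0$ of the same row of $\boldsymbol\Gamma^*$. By (12), only $O(nL^{-1/4})$ rows are not good. A center chosen in step 1 of Algorithm 2 is within $3r_0$ of the true row of some class whose good rows are unassigned. Its cluster takes all good rows of that class and no other good row.

So there is one cluster for each class, and it differs from that class in $o(n)$ subjects. These clusters depend only on the pilot data, on which we now condition.

**A sufficient condition.** Fix a fold and a pair $k,l$. Sums now run over main cells. For a cell $c$ write $a=r'\theta_{ck}$, $b=r'\theta_{cl}$, $s=a+b$, and
$$h_c=\tfrac12(\sqrt a-\sqrt b)^2,\qquad q_c=\tfrac12\mathbb E\big[a(1-e^{-g_c})+b(1-e^{g_c})\big].$$
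It suffices to show, for a fixed $\varepsilon'>0$, that
$$\sum_cq_c\ge(1+\varepsilon')r'L,\qquad\sum_cs\,\mathbb Eg_c^2\lesssim r'L.\tag{17}$$

To see this, let $u=\sum_c\theta_{ck}\mathbb E(1-e^{-g_c})$ and $v=\sum_c\theta_{cl}\mathbb E(1-e^{g_c})$. For subjects of $C_k$ and $C_l$ respectively, the variables in step 4 have means $u$ and $v$ and variance $O(L)$. By the inequalities of Chebyshev and Markov, $\hat u=u+o(L)$ and $\hat v=v+o(L)$ with probability $1-o(1)$.

For a subject $i\in C_k$ of the fold, independence of items gives $\mathbb E\exp(-\sum_cR_{ic}g_c)\le e^{-u}$. Therefore
$$\mathbb P\Big(\sum_cR_{ic}g_c\le\frac{u-v+\varepsilon'L}2\Big)\le e^{-(u+v)/2+\varepsilon'L/2}\le n^{-1-\varepsilon'/2}.$$
The same holds for $C_l$, and a union bound gives exact recovery.

We will use $\sum_ch_c=(1-\eta+o(1))r'H_{kl}$ and $Jm\le2D$. Also, by Cauchy–Schwarz, the sum of $\theta_c^+-\theta_c^-$ over all cells is $O(\sqrt{\Lambda J})=o(J)$. Hence
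$$\sum_c(1-\theta_c^-)\le(1+o(1))D.\tag{18}$$
Let $\epsilon_n\to0$ bound the fraction of mislabelled subjects in $\mathcal X,\mathcal Y,\mathcal W$. Put $\omega=r'(\theta^+_c-\theta^-_c)$.

**Case $t=0$.** Take
$$g=\kappa\,(X-Y)\,\mathbf 1\{X+Y=1\},\qquad\kappa=e^2\nu^2/2.$$
Then $\kappa\nu^2=2e^{-2}\kappa^2=6t_n$ and $\kappa\tau\asymp L$. With $N=X_c+Y_c$,
$$2q_c=\sinh\kappa\cdot(a-b)\,\mathbb E[(X_c-Y_c)\mathbf 1\{N=1\}]-(\cosh\kappa-1)\,s\,\mathbb P(N=1).$$
Call $c$ *light* if $n\theta_c^+\le\eta$.

For the first term, match $\mathcal X$ with $\mathcal Y$. A matched pair $(i,i')$ contributes $(\theta_{c,z_i}-\theta_{c,z_{i'}})\mathbb P(N^{-}=0)$ to the expectation, where $N^-$ omits the pair. This probability is at most $e^{-s/2}\le2/(1+s)$.

After multiplication by $a-b$, the pairs with a mislabelled member contribute $O(\epsilon_n|a-b|\omega/(1+s))$. This is $o(r'e_c)$ by (9). The other pairs contribute a nonnegative amount. For a light cell that amount is at least $(1-2\eta)(a-b)^2$, and
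$$(a-b)^2\ge2\nu|a-b|-\nu^2\ge4\nu h_c-\nu^2 .$$

For the second term there are three kinds of cell.

- If $c$ is light, then $s\,\mathbb P(N=1)\le\eta^2$.
- If $c$ is not light and $\theta_c^+>(1+\eta)\theta_c^-$, then $s\lesssim r'e_c$.
- Otherwise put $s'=\mathbb EN$. Then $s\le(1+\eta)s'$ and $\theta_c^+\le s'/r'$, so $s\,\mathbb P(N=1)\le(1+\eta)s'^2e^{-s'(1-1/r')}$. This is at most $(1+\eta+o(1))4e^{-2}$, and it is $o(1)$ if $\theta_c^-\ge n^{-1/2}$. For large $n$ it is therefore at most $4e^{-2}(1-\theta_c^-)+\eta$.

These bounds give the second part of (17). They also give, for every cell,
$$q_c\ge2(1-2\eta)\kappa\nu h_c\mathbf 1\{c\text{ light}\}-3t_n(1-\theta_c^-)-O(\eta)t_n-o(\kappa r'e_c).$$
Cells that are not light have $h_c\lesssim r'e_c$, and $\Lambda\lesssim\tau=o(H^\circ)$. So light cells carry all but a vanishing fraction of $\sum h_c$.

Now sum over $c$, using (18), $2\kappa\nu H^\circ=4L$ and $t_nD/r=L$. This gives
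$$\frac1{r'}\sum_cq_c\ge\big(4(1+\varepsilon)-3-O(\eta)\big)L .$$
So (17) holds for small $\eta$.

**Case $t>0$.** Here $\tau\asymp L$, and $H_{kl}\lesssim L$ by Lemma 1. Every score below is bounded by a constant depending only on $\eta$. Hence $|q_c|$, $h_c$ and $s\,\mathbb Eg_c^2$ are all $O(s)$.

We have $r'e_c\ge\omega^2/(1+s+\omega)$. The cells with $\omega>\epsilon_n^{-1/2}(1+s)$ therefore have $\sum(1+s)=o(r'L)$, and we may ignore them. For the remaining cells, $\delta_c=|\mathbb EX_c-a|+|\mathbb EY_c-b|$ is at most $2\epsilon_n\omega$. Uniformly over these cells,
$$\delta_c=o(1+s),\qquad\frac{\delta_c^2}{1+s}=o(r'e_c),\qquad\mathbb EW_c=\frac{\eta s}{1-3\eta}+o(1+s).\tag{19}$$

Suppose first that $t<\infty$. Take $\alpha,\beta,\lambda,g_0$ from Lemma 4 and $g_1,s_0$ from Lemma 5. We aim for the inequality
$$q_c\ge\alpha h_c-\beta(1-\theta_c^-)-O(\eta)(1+h_c)-o(r'e_c).\tag{20}$$

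- The score $g_1$ satisfies (20) for $s\ge s_0$. This follows from Lemma 5, (19) and $\beta\ge\lambda^2/4$.
- The score $g_0$ satisfies (20) for $s\le s_1$, for any fixed $s_1$. In this range $\theta_c^-=o(1)$, and $(X_c,Y_c)$ is within $o(1)$ of $\mathrm{Poi}(a)\otimes\mathrm{Poi}(b)$ in total variation.

Set $g=g_0(X,Y)$ if $W\le w_0$, and $g=g_1(X,Y)$ otherwise. By Markov's inequality, choose $w_0$ so that $s\,\mathbb P(W_c>w_0)$ is as small as we like for $s\le s_0$. By Chernoff's bound, then choose $s_1\ge s_0$ so that $s\,\mathbb P(W_c\le w_0)$ is as small as we like for $s\ge s_1$. Since $W_c$ is independent of $(X_c,Y_c)$, the combined score satisfies (20) for all $s$. Setting $g_0$ to zero outside a large finite set costs at most $\eta$ for $s\le s_1$, so a finite table suffices.

Lemma 5 also gives $s\,\mathbb Eg_c^2\lesssim1+h_c+r'e_c$, which proves the second part of (17). Summing (20) and using $\alpha\Psi(t)=t+\beta$, we get
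$$\frac1{r'}\sum_cq_c\ge\frac Dr\big((1+\varepsilon)\alpha\Psi(t)-\beta-O(\eta)\big)\ge(1+\varepsilon-O(\eta))L .$$

If $t=\infty$, use $g=g_1$ with $\lambda=1$. By Lemma 5, every remaining cell has $q_c\ge(1-O(\eta))h_c-O(1)-o(r'e_c)$, and the same second-moment bound holds. Since $D=o(r'L)$ and $H^\circ\ge L$, (17) follows. This proves part 2.

### B.3 The asymptotics of $\Psi$

The behavior at infinity is in Lemma 4. Put $\Psi_0(s)=(4s/(27e^2))^{1/4}$, so that $H^\circ=(D/r)\Psi_0(t_n)$ when $t=0$.

Suppose that $\Psi(s_j)\ge(1+4\varepsilon)\Psi_0(s_j)$ along some sequence $s_j\to0$, with $\varepsilon$ small. For each $j$, apply B.1 with $m=2$ and $J=\lceil rL/s_j\rceil$. Choose increasing $n_j$ so large that the minimax success probability at separation $(1+\varepsilon)(D/r)\Psi_0(t_{n_j})$ is below $1/2$. Along this sequence $t_{n_j}\to0$, which contradicts B.2.

Exchanging the roles of B.1 and B.2 excludes $\Psi(s_j)\le(1-4\varepsilon)\Psi_0(s_j)$. Hence $\Psi\sim\Psi_0$ at zero, and $H^\circ\sim H^*$. ∎

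## C Proof of Theorem 3

The upper bound follows from Theorem 1 and Lemma 1, with $\pi_0=1/(2K)$ and any fixed $\eta$.

For the lower bound, pass to a subsequence on which either $m=o(n)$ or $m\gtrsim n$. In the first case Theorem 2 applies, and its part 3 gives $\Psi(s)\asymp s+s^{1/4}$ on $(0,\infty)$. So $H^*\asymp H^\sharp$, with constants depending only on $K$. In the second case $M\asymp J\gg L$. Then (15) and (16) with $\gamma=1/2$ give the claim. ∎

## D Lemmas

**Lemma 1.** *We have $d_{kl}\ge\min\{H_{kl}/2,\ nH_{kl}^2/(4D)\}$ and $2H_{kl}\le d_{kl}+2D/n$. If $J\ge L$ and $H_{kl}\ge cH^\sharp$, then $d_{kl}\gtrsim\min(c,c^2)\tau$ with an absolute constant.*

*Proof.* Divide the cells according to whether $\theta_{ck}+\theta_{cl}\ge1/n$. One of the two sets carries at least half of (2). On the first set, each term of (4) is at least $\frac12(\sqrt{\theta_{ck}}-\sqrt{\theta_{cl}})^2$. On the second, each term is at least $\frac n2(\theta_{ck}-\theta_{cl})^2$. There we apply Cauchy–Schwarz over at most $2D$ cells, together with $|x-y|\ge(\sqrt x-\sqrt y)^2$.

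The second inequality follows from $\frac{(x-y)^2}{x+y}\le\frac{(x-y)^2}{x+y+1/n}+\frac1n$.

For the last claim we need $H^\sharp\gtrsim\tau$ and $(H^\sharp)^2\gtrsim\tau D/n$. If $M\ge L$, both follow from (8) and $D/n\ge M$. If $M<L\le J$, then $D/n=M$ and $\tau\le2L\le2H^\sharp$. ∎

**Lemma 2.** *In the setting of Appendix A, let $U$ be $S$ with at most two subjects removed. Let $x\in[-1,1]^U$ have sum zero. Put $Q_c=\sum_{i\in U}x_iR_{ic}$ and $N_c=\sum_{i\in U}R_{ic}$. Then*
$$\sum_c\mathbb E\frac{Q_c^2}{N_c}\lesssim n(M+\Lambda),\qquad\sum_c\theta_c^+\,\mathbb E\frac{Q_c^2}{N_c^2}\lesssim M+\Lambda .$$

*Proof.* Let $\mu_c=\mathbb EN_c\asymp n\theta_c^+$. If $\mu_c\le1$, both expectations are at most $\mu_c$.

If $\mu_c>1$, then $\mathbb EQ_c^2\le\mu_c+n^2(\theta^+_c-\theta_c^-)^2\lesssim\mu_c(1+ne_c)$. Also $\mathbb P(N_c<\mu_c/2)\le4/\mu_c$ and $|Q_c|\le N_c$. So the two expectations are $O(1+ne_c)$ and $O((1+ne_c)/\mu_c)$.

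Finally, $\sum_c\min(\mu_c,1)\le J\min(m,n)\le2nM$. ∎

**Lemma 3.** *With probability $1-o(1)$, $\|\mathbf P^{(0)}-\mathbb E\mathbf P^{(0)}\|_{\infty\to1}\lesssim n\sqrt{M+\Lambda}+n$.*

*Proof.* Fix a centered $x\in[-1,1]^S$ and one item. Let $Z=\sum_cQ_c^2/N_c$, summed over the cells of that item. Let $Z_i$ be the same quantity with subject $i$ deleted.

Suppose that the cell of $i$ has $N$ members, on which $x$ has mean $\bar x$. Then $Z-Z_i=x_i^2-\frac N{N-1}(x_i-\bar x)^2$ if $N\ge2$, and $Z-Z_i=\bar x^2$ if $N=1$. Hence $|Z-Z_i|\le3|\bar x|+8/N\le11$, and
$$\sum_i(Z-Z_i)^2\le18Z+128\min(m,n).$$

We use Theorem 6.6 of Boucheron et al. (2013). For a function $Z$ of independent variables, functions $Z_i$ that omit the $i$-th variable, and any real $s$, it states that
$$s\,\mathbb E[Ze^{sZ}]-\mathbb Ee^{sZ}\log\mathbb Ee^{sZ}\le\sum_i\mathbb E\big[e^{sZ}\varphi(-s(Z-Z_i))\big],\qquad\varphi(u)=e^u-u-1 .$$
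Put $\chi(s)=\log\mathbb Ee^{s(Z-\mathbb EZ)}$ and $V=18\,\mathbb EZ+128\min(m,n)$. Since $\varphi(u)\le u^2$ on $[-1,1]$, we get $(\chi/s)'\le18\chi'+V$ for $0<|s|\le1/11$. Integrating from zero gives $\chi(s)\le2Vs^2$ for $|s|\le1/36$.

By Lemma 2, the values of $V$ sum over items to $O(n(M+\Lambda))$. Let $\mathbf W=\mathbf P^{(0)}-\mathbb E\mathbf P^{(0)}$. Chernoff's bound gives $|x^\top\mathbf Wx|\lesssim n\sqrt{M+\Lambda}+n$ with probability at least $1-e^{-2n}$.

Since $\mathbf W\mathbf 1=0$, centering $x$ does not change $x^\top\mathbf Wx$. A union bound over $\{0,\pm1\}^S$ and polarization finish the proof. ∎

The next lemma builds a test by convex duality, in the manner of Goldenshluger et al. (2015).

**Lemma 4.** *$\Psi$ is concave, and $\frac12(t+\sqrt{t^2+t})\le\Psi(t)\le t+O(1+\sqrt t)$. For $0<t<\infty$ there is $\lambda\in(0,1]$ such that $\alpha=2\lambda-\lambda^2$ and $\beta=\alpha\Psi(t)-t$ satisfy $\beta\ge\lambda^2/4$. Moreover, there is a function $g_0$ with $|g_0|\le\log(1/\eta)$ such that, for all $a,b\ge0$ and independent $X\sim\mathrm{Poi}(a)$, $Y\sim\mathrm{Poi}(b)$,*
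$$\tfrac12\mathbb E\big[a(1-e^{-g_0(X,Y)})+b(1-e^{g_0(X,Y)})\big]\ge\tfrac12(1-\eta)\alpha(\sqrt a-\sqrt b)^2-\beta.\tag{21}$$

*Proof.* Concavity holds because $h$ is linear and $I$ is convex.

For the upper bound, use $2\sqrt{A_{xy}B_{xy}}\le A_{xy}\sqrt{\frac{y+1}{x+1}}+B_{xy}\sqrt{\frac{x+1}{y+1}}$. By Jensen's inequality,
$$a\,\mathbb E\sqrt{\tfrac{Y+1}{X+1}}\le\sqrt{a(b+1)}\le\sqrt{ab}+|\sqrt a-\sqrt b|+1.$$
Hence $h-I=\sum\sqrt{A_{xy}B_{xy}}-\int\sqrt{ab}\,dG\le1+\sqrt{2h}$, which gives the upper bound.

For the lower bound, let $a,b$ be independent Gamma variables with shape $k$ and scale $s$. Then $\mathbb E[a\mid X]=(k+X)s/(1+s)$. As $k\to\infty$, the delta method gives
$$h=\operatorname{Var}\sqrt a\to\frac s4,\qquad I=\frac s{1+s}\operatorname{Var}\sqrt{k+X}\to\frac{s^2}{4(1+s)}.\tag{22}$$
Letting $s^2/(4(1+s))$ increase to $t$ gives the lower bound.

Since $\Psi$ is concave and $\Psi(t)\ge t$, its supergradients are at least 1. Let $1/\alpha$ be a supergradient at $t$, and put $\lambda=1-\sqrt{1-\alpha}$. Then $I(G)\ge\alpha h(G)-\beta$ for all $G$. Apply this to (22) with $s=\lambda/(1-\lambda)$, or with $s\to\infty$ if $\lambda=1$. This gives $\beta\ge\lambda^2/4$.

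For $A,B\ge0$, clip $\frac12\log(A/B)$ to $[-\log\frac1\eta,\log\frac1\eta]$ and call the result $g$. Then
$$A(1-e^{-g})+B(1-e^g)\ge(1-\eta)(\sqrt A-\sqrt B)^2.$$
So for every $G$, some admissible $g_0$ satisfies (21) integrated against $G$.

The minimax theorem of Fan (1953) permits exchanging $\max_g$ and $\inf_G$ for a function that is concave and continuous in $g$ on a compact convex set, and convex in $G$. The admissible $g_0$ form such a set in the product topology. Hence a single $g_0$ works for all $G$, including point masses. ∎

**Lemma 5.** *Let $\lambda\in(0,1]$, $\alpha=2\lambda-\lambda^2$, and $g_1=\lambda\operatorname{artanh}\big((1-\eta^2)\frac{X-Y}{X+Y}\big)$. Here $X,Y$ are independent sums of independent Bernoulli variables whose success probabilities are all at least $\theta$. For $a,b\ge0$ put $s=a+b$, $h=\frac12(\sqrt a-\sqrt b)^2$ and $\delta=|\mathbb EX-a|+|\mathbb EY-b|$. There are positive $s_0,c_0,C_\eta$, depending only on $\eta$, such that $s\ge s_0$ and $\delta\le c_0s$ imply*
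$$\tfrac12\mathbb E[a(1-e^{-g_1})+b(1-e^{g_1})]\ge\alpha h-\tfrac{\lambda^2}4(1-\theta)-O(\eta)(1+h)-C_\eta\delta^2/s$$
*and $s\,\mathbb Eg_1^2\le C_\eta(1+h+\delta^2/s)$.*

*Proof.* Put $p=(a-b)/s$, $N=X+Y$ and $\hat p=(X-Y)/N$. The left side equals $\frac s2\mathbb E\Phi(p,\hat p)$, where $\Phi=1-\cosh g_1+p\sinh g_1$. Also $h=\frac s2(1-\sqrt{1-p^2})\ge sp^2/4$.

With $\tanh v=(1-\eta^2)p$,
$$\Phi(p,p)\ge1-\frac{\cosh((1-\lambda)v)}{\cosh v}\ge\alpha\Big(1-\frac1{\cosh v}\Big)\ge(1-4\eta)\alpha\big(1-\sqrt{1-p^2}\big).$$
The middle step uses $\cosh(xv)-1\le x^2(\cosh v-1)$ for $x\in[0,1]$.

The function $\Phi$ is smooth on $[-1,1]^2$, with $\partial_2\Phi(0,0)=0$ and $\partial_2^2\Phi(0,0)\ge-\lambda^2$. With $\zeta=\hat p-p$, Taylor's formula gives
$$\mathbb E\Phi(p,\hat p)\ge\Phi(p,p)-\tfrac{\lambda^2}2\mathbb E\zeta^2-C_\eta\big(|p||\mathbb E\zeta|+|p|\,\mathbb E\zeta^2+\mathbb E|\zeta|^3\big).\tag{23}$$

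Let $s'=\mathbb EN$, $p'=\mathbb E(X-Y)/s'$ and $\xi=(X-Y-p'N)/s'$. Then $|p'-p|\lesssim\delta/s$, $\mathbb E\xi=0$, and $s'\,\mathbb E\xi^2\le(1-\theta)(1-p'^2)$. Moreover
$$\hat p-p'=\xi+(\hat p-p')(1-N/s').$$
Both $\xi$ and $1-N/s'$ have $L^4$ norm $O(s^{-1/2})$. Since $|\hat p-p'|\le2$, so does $\hat p-p'$. Hence $\|\hat p-p'-\xi\|_{L^2}\lesssim1/s$. For large $s_0$ and small $c_0$ it follows that
$$s|\mathbb E\zeta|\lesssim1+\delta,\qquad s\,\mathbb E\zeta^2\le1-\theta+\eta+C_\eta\delta^2/s,\qquad s\,\mathbb E|\zeta|^3\lesssim s^{-1/2}+\delta^2/s .$$
Insert these bounds and $|p|\le\min(1,2\sqrt{h/s})$ into (23). The arithmetic–geometric mean inequality then gives the first claim, after enlarging $s_0$. The second claim follows from $|g_1|\le C_\eta(|p|+|\zeta|)$. ∎

The last lemma adapts the swapping argument of Abbe et al. (2016).

**Lemma 6.** *In the Poisson model of Section B.1, if (14) holds, then the Bayes rule recovers the bisection with probability $o(1)$.*

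*Proof.* The numbers $Y_U$ of columns with support $U$ are independent Poisson variables. The Bayes rule maximizes the likelihood over bisections. Exchanging $i\in C_1$ and $i'\in C_2$ changes the log-likelihood by
$$\sum_{U\not\ni i,i'}\ell(U)\big(Y_{U\cup\{i'\}}-Y_{U\cup\{i\}}\big),\tag{24}$$
where $\ell(U)=\ell_{xy}$ if $U$ has class counts $(x,y)$. We show that, with probability $1-o(1)$, some exchange makes (24) positive.

Fix $T_k\subset C_k$ of size $\lfloor r/L\rfloor$, and let $T=T_1\cup T_2$. For $i\in T_1$ and $i'\in T_2$, write (24) as $\xi_i+\xi_{i'}+\zeta_{ii'}$, where
$$\xi_i=-\sum_{U\cap T=\emptyset}\ell(U)Y_{U\cup\{i\}},\qquad\xi_{i'}=\sum_{U\cap T=\emptyset}\ell(U)Y_{U\cup\{i'\}} .$$
The variables $\xi_i$, $i\in T$, are independent. They have the same law because $G$ is symmetric.

At most $r^{x+y}/(x!y!)$ sets have counts $(x,y)$. The number that avoid $T$ is at least $1-2(x+y)^2/L$ times this bound. Give each set $U$ the weight $\frac12\big(\sqrt{\mathbb EY_{U\cup\{i\}}}-\sqrt{\mathbb EY_{U\cup\{i'\}}}\big)^2$. By (14), the sets avoiding $T$ have total weight $(\gamma+o(1))L$, and the others have total weight $o(L)$.

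Since $\ell$ is bounded, the Poisson moment generating function gives $\log\mathbb Ee^{-s\zeta_{ii'}}=o(L)$ for every fixed $s$. Take $s$ arbitrarily large and use a union bound. This shows that $\min\zeta_{ii'}\ge-o(L)$ with probability $1-o(1)$.

Let $\chi(s)=\log\mathbb Ee^{s\xi_i}$. By symmetry, $\chi(s)=\chi(1-s)$ and $\chi(1/2)=-(\gamma+o(1))L$. Since $\ell$ is bounded, $\chi''\asymp L$ on $[0,1]$.

Tilt the law of $\xi_i$ by $e^{s\xi_i}$ with $s=1/2+\delta$. The tilted mean lies in $[c\delta L,C\delta L]$, and the tilted variance is $O(L)$. By Chebyshev's inequality,
$$\mathbb P(\xi_i\ge c\delta L/2)\ge(1-o(1))e^{\chi(s)-2C\delta L}\ge n^{-\gamma-2C\delta-o(1)} .$$
Choose $\delta>0$ with $\gamma+2C\delta<1$. Then, with probability $1-o(1)$, both $T_1$ and $T_2$ contain a subject with $\xi_i\ge c\delta L/2$. For that pair, (24) is positive. ∎

## References

Abbe, E., Bandeira, A. S., and Hall, G. (2016). Exact recovery in the stochastic block model. *IEEE Transactions on Information Theory*, 62(1).

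Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D., and White, P. (2013). Testing closeness of discrete distributions. *Journal of the ACM*, 60(1).

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chen, X. and Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. *IEEE Transactions on Information Theory*, 67(6).

CPSM. *Covariance Projected Spectral Method: Exact Recovery and Hypothesis Test of Latent Class in High Dimension*. Manuscript.

Dreveton, M., Gözeten, A., Grossglauser, M., and Thiran, P. (2024). Universal lower bounds and optimal rates: Achieving minimax clustering error in sub-exponential mixture models. arXiv:2402.15432.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences*, 39(1).

Florescu, L. and Perkins, W. (2016). Spectral thresholds in the bipartite stochastic block model. *Conference on Learning Theory*.

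Gerber, P. R. and Polyanskiy, Y. (2022). Likelihood-free hypothesis testing. arXiv:2211.01126.

Giraud, C. and Verzelen, N. (2018). Partial recovery bounds for clustering with the relaxed K-means. *Mathematical Statistics and Learning*, 1.

Goldenshluger, A., Juditsky, A., and Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electronic Journal of Statistics*, 9(2).

Goodman, L. A. (1974). Exploratory latent structure analysis using both identifiable and unidentifiable models. *Biometrika*, 61(2).

Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 165.

Huang, C. and Gu, Y. (2025). Covariance projected spectral clustering for high-dimensional anisotropic mixtures: Practical algorithm and optimal rates. arXiv:2502.02580.

Lyu, Z. and Gu, Y. (2025). Spectral clustering with likelihood refinement for high-dimensional latent class recovery. arXiv:2506.07167.

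Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *The Annals of Statistics*, 50(4).

Robbins, H. (1956). An empirical Bayes approach to statistics. *Proceedings of the Third Berkeley Symposium*, 1.

Székely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. *The Annals of Statistics*, 42(6).

Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM Journal on Computing*, 40(6).
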